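# Conditioning in Dynamic Systems: Postulates, Undecidability, and Uncomputable Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Friedman and Halpern showed that belief revision and belief update both arise by conditioning a prior plausibility measure on runs, and proposed conditioning as a general foundation for belief change. We determine which belief changes arise in this way. We assume a finite set of states, beliefs about the current state, observations that convey only their own truth, and priors that exclude no finite sequence of states. One infinite scheme of postulates is then sound and complete.

Our main theorem says that a finite automaton over three states, satisfying the AGM postulates, can force its priors to respect any recursively enumerable relation. Thus it is undecidable whether such an agent has a prior. No finite set of postulates characterizes conditioning, either in first-order logic with regular relations or in monadic second-order logic. Some such agent has a ranked prior but no computable prior, and for each computable ordinal some such agent needs Spohn ranks at least that large. The first two conclusions persist, with six states, under the Darwiche–Pearl postulates. By way of contrast, the operators on belief sets that preserve conditioning have a simple description.

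## 1 Introduction

Theories of belief change are usually given by postulates. The best known are those for *revision* (Alchourrón, Gärdenfors, & Makinson, 1985; AGM from now on) and for *update* (Katsuno & Mendelzon, 1991). Friedman and Halpern (1999) proposed a common semantics for the two. An agent starts with a prior plausibility measure on the possible histories of the world, and conditions it on what she observes. Revision and update correspond to two families of priors.

Their larger aim was to understand the whole range of belief change that this mechanism allows, especially in a changing world where the agent may reconsider the past. This raises two questions. First, *which belief changes are conditioning?* For static propositions and ranked priors they answer this with nine postulates. Second, *how can the prior be described?* Here they suggest a Markov assumption. In this paper we answer both questions for dynamic propositions.

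We first give an infinite scheme of postulates that characterizes conditioning (Theorem 3.1). We then show that operators on belief sets are well behaved. Such an operator preserves conditioning exactly if it satisfies the update postulates U5, U6, and U8. It preserves ranked conditioning exactly if it is based on a distance (Theorem 4.1).

One might expect a similar theory for agents with a finite amount of additional memory. Our main result, Theorem 5.1, shows that there is none. Three states and a finite automaton satisfying AGM suffice to impose an arbitrary recursively enumerable (r.e.) relation on the prior. Each change of belief is trivial to compute. Nevertheless, whether these changes come from one prior is undecidable, and cannot be expressed by finitely many postulates of the usual kind. Moreover, a prior can exist although no prior has an effective description.

The agents that we construct are not exotic. They believe that the world has changed as few times as possible. Their only peculiarity is how they break ties between histories, according to *when* the changes occurred.

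The paper proceeds as follows. Section 2 sets up the framework. Section 3 characterizes conditioning, and Section 4 treats operators on belief sets. Section 5 contains the main theorem and its consequences. Section 6 extends the undecidability result to the standard settings for iterated revision. Section 7 discusses related work and open problems. The longer proofs are in the appendix.

## 2 The Framework

### 2.1 Agents

Fix a finite set $W$ of *states*. We identify a formula with the set of states that satisfy it. An *observation* is a nonempty subset of $W$. An *agent* is a function $B$ that assigns to each nonempty observation sequence $\sigma=\langle E_1,\dots,E_m\rangle$ a nonempty set $B(\sigma)\subseteq E_m$. Intuitively, these are the states that she regards as candidates for the current one. An agent is *finite-state* if $B$ is computed by a finite automaton with outputs.

We say that $B$ is an *AGM agent* if two conditions hold:

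- For every $\sigma$, possibly empty, there is a total preorder $\le_\sigma$ on $W$ such that $B(\sigma\cdot E)=\min(E,\le_\sigma)$ for all $E$.
- $B(\sigma\cdot W)=B(\sigma)$ for nonempty $\sigma$.

This is the semantic form of the AGM postulates for epistemic states and consistent inputs.

An AGM agent is a *DP agent* if, in passing from $\le_\sigma$ to $\le_{\sigma\cdot E}$, the order within $E$ and the order within $W-E$ are unchanged, and $v\le v'$ and $v<v'$ are each preserved whenever $v\in E$ and $v'\notin E$. This is the semantic form of postulates C1–C4 of Darwiche and Pearl (1997).

### 2.2 Priors

A *run* is an infinite sequence $r(1),r(2),\dots$ of states, and a *trace* is a finite one. A run or trace *fits* $\sigma$ if its $k$th state is in $E_k$ for all $k\le m$. Let $[\sigma]$ be the set of runs that fit $\sigma$. An *event* is a set of runs that depends on finitely many times. It has *horizon* $n$ if it depends only on times up to $n$.

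A *prior* is a map $\mathrm{Pl}$ from events to a partially ordered set such that $\mathrm{Pl}(A)>\mathrm{Pl}(\emptyset)$ for $A\ne\emptyset$, and

> **A1** If $A\subseteq A'$, then $\mathrm{Pl}(A)\le \mathrm{Pl}(A')$.
>
> **A2** If $A,A',A''$ are pairwise disjoint, $\mathrm{Pl}(A\cup A')>\mathrm{Pl}(A'')$, and $\mathrm{Pl}(A\cup A'')>\mathrm{Pl}(A')$, then $\mathrm{Pl}(A)>\mathrm{Pl}(A'\cup A'')$.

These are Friedman and Halpern's qualitative plausibility measures, with no nonempty event ruled out. A prior is *ranked* if its values are totally ordered and $\mathrm{Pl}(A\cup A')=\max(\mathrm{Pl}(A),\mathrm{Pl}(A'))$. It is *ordinal* if it comes from an assignment of ordinal ranks to runs, as in Spohn (1988). In that case an event has the least rank of its runs, and lower ranks are more plausible. To *compute* a prior is to decide the relation $\mathrm{Pl}(A)\le\mathrm{Pl}(A')$.

Say that $N\subseteq A$ is *negligible in* $A$ if $\mathrm{Pl}(A-N)>\mathrm{Pl}(N)$. Then $\mathrm{Pl}$ is a *prior for* $B$ if, for all $\sigma$ and $F\subseteq W$,

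$$B(\sigma)\subseteq F\quad\text{iff}\quad \{r\in[\sigma]: r(|\sigma|)\notin F\}\text{ is negligible in }[\sigma].\tag{1}$$

In particular, $\mathrm{Err}(\sigma)=\{r\in[\sigma]:r(|\sigma|)\notin B(\sigma)\}$ is negligible in $[\sigma]$.

This is the formulation of Friedman and Halpern (1996). It describes the beliefs in a belief change system that satisfies their conditions UPD3 (all state sequences have nontrivial plausibility) and UPD4 (an observation conveys only its truth). We omit time 0, at which nothing is observed. Hidden components of the environment give nothing new, since a prior can be restricted to events about $W$.

**Lemma 2.1:** *Let $N$ be negligible in $A$.*

*(a) Every subevent of $N$ is negligible in every event containing $A$.*

*(b) If $N'$ is negligible in $A$, then so is $N\cup N'$.*

*(c) If $A-N\subseteq A'\subseteq A$, then $N\cap A'$ is negligible in $A'$.*

**Proof:** Parts (a) and (c) follow from A1. For (b), we may assume by (a) that $N$ and $N'$ are disjoint. Apply A2 to $A-(N\cup N')$, $N$, and $N'$. ∎

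We construct priors from orders on runs in which every nonempty event has a best run. A total preorder of this kind gives a ranked prior, by comparing events through their best runs. Its agent maps $\sigma$ to the states at time $|\sigma|$ of the best runs in $[\sigma]$.

A nonempty family of linear orders of this kind also gives a prior: let $\mathrm{Pl}(A)\le\mathrm{Pl}(A')$ if this holds in every member. For disjoint $A$ and $A'$, we then have $\mathrm{Pl}(A)>\mathrm{Pl}(A')$ iff $A\neq\emptyset$ and the best run of $A\cup A'$ lies in $A$ in every member. Hence A2 holds. The agent of this prior collects the states at time $|\sigma|$ of the best runs of $[\sigma]$ in the various orders.

## 3 Capturing Conditioning

Given sequences $\sigma_1,\dots,\sigma_k$, of any lengths, call a run *rejected* if it lies in some $\mathrm{Err}(\sigma_i)$. Consider the following covering postulates.

> **COV$_k$** For all $\sigma,\sigma_1,\dots,\sigma_k$: if every run in $[\sigma_1]\cup\dots\cup[\sigma_k]$ that is not rejected fits $\sigma$, then each $w\in B(\sigma)$ is the state at time $|\sigma|$ of a run in $[\sigma]$ that is not rejected.

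Roughly speaking, the agent may not rely on runs that she has dismissed in favor of runs that are still available.

**Theorem 3.1:** *An agent has a prior if and only if it satisfies COV$_k$ for all $k$.*

**Proof:** See Appendix A.1. ∎

A useful consequence of having a prior, immediate from Lemma 2.1, is

> **OR** $B(\sigma\cdot(E\cup E')\cdot\tau)\subseteq B(\sigma\cdot E\cdot\tau)\cup B(\sigma\cdot E'\cdot\tau)$.

Berger, Lehmann, and Schlechta (1999) noted this rule for their semantics.

**Example 3.2:** Boutilier's (1996) natural revision moves the best states of the observation to the front and changes nothing else. Start with $c<a\sim b$, and observe $\langle E,\{a,c\},\{b,c\}\rangle$. The result is $\{c\}$ if $E=\{a\}$ or $E=\{b\}$, but it is $\{b\}$ if $E=\{a,b\}$. Thus this DP agent has no prior. ∎

## 4 Capturing Revision and Update

An *operator* assigns to nonempty $K,E\subseteq W$ a nonempty set $K\circ E\subseteq E$. For an agent $B$ and $m\ge1$, let $B[m,\circ]$ be the agent that follows $B$ for $m$ steps and thereafter applies $\circ$ to her current belief set. We say that $\circ$ *preserves conditioning* if $B[m,\circ]$ has a prior whenever $B$ does, for every $m$. Preserving *ranked* conditioning is defined in the same way.

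In our notation, three of Katsuno and Mendelzon's postulates read as follows.

> **U5** $(K\circ E)\cap E'\subseteq K\circ(E\cap E')$ if $E\cap E'\neq\emptyset$.
>
> **U6** If $K\circ E\subseteq E'$ and $K\circ E'\subseteq E$, then $K\circ E=K\circ E'$.
>
> **U8** $(K\cup K')\circ E=(K\circ E)\cup(K'\circ E)$.

**Theorem 4.1:**

*(a) An operator preserves conditioning if and only if it satisfies U5, U6, and U8.*

*(b) It preserves ranked conditioning if and only if there is a function $d:W\times W\to\mathbb N$, with $\min_v d(u,v)=0$ for all $u$, such that $K\circ E$ consists of the $v\in E$ that minimize $\min_{u\in K}d(u,v)$.*

**Proof:** See Appendix A.2. ∎

Part (a) derives the pointwise character of update with no assumption on the form of the prior. Part (b) derives distance-based revision in the sense of Lehmann, Magidor, and Schlechta (2001). The proof also shows that the single agent $\langle E_1,\dots,E_m\rangle\mapsto(\cdots(E_1\circ E_2)\cdots)\circ E_m$ has a ranked prior iff such a $d$ exists. This is decidable.

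## 5 Finite-State Agents

We now allow the agent a finite memory beyond her belief set.

**Theorem 5.1:** *Let $|W|\ge3$. From an index of an r.e. relation $R$ on $\mathbb N$, one can compute finite-state AGM agents $B_R$ and $B'_R$ over $W$, and a program listing observation sequences $\sigma_0,\sigma_1,\dots$, with the following properties.*

*(a) If $(i,j)\in R$, then $\mathrm{Pl}([\sigma_i])>\mathrm{Pl}([\sigma_j])$ in every prior for $B_R$ and in every ranked prior for $B'_R$.*

*(b) If $\prec$ is a strict linear order on $\mathbb N$ that contains $R$, then each of the two agents has a ranked prior in which $\mathrm{Pl}([\sigma_i])>\mathrm{Pl}([\sigma_j])$ iff $i\prec j$.*

*(c) If $\prec$ is a well-order, then this prior for $B'_R$ can be taken to be ordinal.*

**Proof:** Roughly speaking, the times at which the world changes serve as the counters of a machine. If one observation leaves a change time undetermined, the agent's belief reveals which of two neighboring runs she prefers. We let these local preferences follow the steps of the machine. Any prior must be transitive, and so must reflect whole computations.

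The difficulty is that the agent must answer *every* observation sequence with finite memory, including sequences that leave many configurations open. We arrange that such a sequence always admits a run that codes nothing and outranks the coding runs. See Appendix A.3. ∎

Three states are needed. Over two states, an AGM agent is determined by $B(\langle W\rangle)$, and has a ranked prior by Theorem 4.1(b) with the discrete distance.

**Corollary 5.2:** *Let $|W|\ge3$. From a Turing machine $M$ one can compute a finite-state AGM agent that has a ranked prior if $M$ does not halt, and has no prior if $M$ halts. For finite-state AGM agents, having a prior and having a ranked prior are both $\Pi^0_1$-complete.*

**Proof:** Use $B_R$, where $R=\{(0,0)\}$ if $M$ halts and $R=\emptyset$ otherwise. Membership in $\Pi^0_1$ follows from Lemma A.1. ∎

To show that finitely many postulates cannot suffice, we must say what a postulate is. A *regular postulate* is a sentence of one of two kinds.

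- A first-order sentence whose variables range over observation sequences. Its atomic formulas are "$w\in B(\sigma)$" and arbitrary relations recognized by finite automata that read their arguments in parallel.
- A monadic second-order sentence about the tree of observation sequences, labeled by $B$.

Since $W$ is fixed, quantifying over formulas amounts to a finite conjunction or disjunction. Thus the AGM, update, and Darwiche–Pearl postulates are regular. So are OR and each COV$_k$, where runs are replaced by sequences of singletons.

**Corollary 5.3:** *Let $|W|\ge3$. If a finite set of regular postulates holds for all finite-state AGM agents with a ranked prior, then it holds for some finite-state AGM agent with no prior.*

**Proof:** Whether a finite-state agent satisfies a regular postulate is decidable. For the first kind this is the decidability of first-order logic over automatic structures (Khoussainov & Nerode, 1995). For the second it is Rabin's (1969) theorem on the monadic theory of the tree. If the claim failed, Corollary 5.2 would let us decide halting. ∎

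In particular, no finite part of the scheme in Theorem 3.1 is complete.

We turn to the description of priors. Let $P_e$, for $e=0,1$, be the set of $n$ such that the $n$th Turing machine outputs $e$ on input $n$. An oracle has *PA degree* if it computes a set that contains $P_0$ and is disjoint from $P_1$. No such oracle is computable. These are exactly the oracles that compute a path through every infinite computable binary tree (Soare, 2016).

**Corollary 5.4:** *Let $|W|\ge3$. There is a finite-state AGM agent that has a ranked prior but has no computable prior. In fact, an oracle computes a prior for this agent iff it has PA degree. Every oracle of PA degree computes a prior for each finite-state agent that has one.*

**Proof:** Use $B_R$, where $R$ consists of the pairs $(2n,2n+1)$ for $n\in P_0$ and $(2n+1,2n)$ for $n\in P_1$. This relation extends to a linear order, so there is a ranked prior. For any prior, the set $\{n:\mathrm{Pl}([\sigma_{2n}])>\mathrm{Pl}([\sigma_{2n+1}])\}$ separates $P_0$ from $P_1$. The remaining claims follow from Lemma A.1. ∎

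A finite Markov model with integer transition ranks defines a computable prior, even if it has hidden states. Hence no such model describes this agent, although she has finite memory and does condition on a ranked prior.

**Corollary 5.5:** *Let $|W|\ge3$. For every computable ordinal $\xi$, some finite-state AGM agent has an ordinal prior, while each of her ordinal priors gives some nonempty event rank at least $\xi$. Whether a finite-state AGM agent has an ordinal prior is $\Pi^1_1$-hard.*

**Proof:** A well-founded relation extends to a well-order. So, by Theorem 5.1, $B'_R$ has an ordinal prior iff $R$ is well founded. Well-foundedness of computable relations is $\Pi^1_1$-complete (Rogers, 1967). For the first claim, let $R$ be a computable well-order of type $\xi+1$. The ranks of the events $[\sigma_i]$ must increase strictly along $R$. ∎

## 6 Extensions

One might hope to avoid undecidability by imposing the usual postulates for iteration. They do not help.

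**Theorem 6.1:** *For every set of at least six states, Corollaries 5.2 and 5.3 hold with "DP agent" in place of "AGM agent".*

**Proof:** See Appendix A.4. ∎

Alternatively, one might restrict the agent's memory. Much work on iterated revision identifies the epistemic state with a total preorder. Call an AGM agent *preorder-based* if $\le_{\sigma\cdot E}$ is a function of $\le_\sigma$ and $E$. Such an agent is given by an initial preorder and a finite table.

**Theorem 6.2:** *The agent $B_R$ of Theorem 5.1 can be taken to be preorder-based, over a finite set of states that depends on $R$. Thus, with the set of states as part of the input, it is undecidable whether a preorder-based agent has a prior, or a ranked prior. Some preorder-based agent has a ranked prior but no computable prior.*

**Proof:** See Appendix A.4. ∎

For ranked priors, then, the question is decidable for the belief-set agents described after Theorem 4.1, and undecidable once the agent remembers a preorder.

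## 7 Conclusion

We have characterized conditioning in dynamic systems by an infinite scheme, and shown that no finite set of regular postulates can replace it. This makes precise Friedman and Halpern's view that postulates are ill suited to the general theory. It also limits their semantic alternative, since even an agent with finite memory may have no prior that can be written down.

The closest earlier work is that of Berger et al. (1999). They characterize the operators on sequences of a fixed length that are represented by a ranking of histories. Theorem 3.1 treats all qualitative priors, with one prior serving for all times. The greedy argument in its proof adapts the tolerance method for default reasoning (Adams, 1975; Goldszmidt & Pearl, 1996). Friedman and Halpern (1997) show that conditioning imposes little beyond a coherence requirement if the system may be enlarged. Here the prior must concern the given states, and observations convey only their truth.

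Schlechta (2004) and Ben-Naim (2006) show that distance operators have no finite *universal* characterization. Turán and Yaggie (2014) prove a related result for certain classes of partial orders. These arguments use cycles through unboundedly many states. Corollary 5.3 holds for three fixed states and allows arbitrary alternation of quantifiers.

Sauerwald and Beierle (2022) show that iterated revision can simulate Turing machines, using unbounded ranks as memory. Our agents are finite automata, and the computation takes place only in the prior. In this respect Corollary 5.4 is analogous to the finite tile sets that tile the plane, but not computably (Hanf, 1974; Myers, 1974).

We leave two questions open. Is it decidable whether a single belief-set agent has a prior that need not be ranked? Does every finite-state DP agent with a prior have a computable one? Our proof of Theorem 6.1 does not settle the latter.

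## Appendix A. Proofs

### A.1 Proofs for Section 3

Call a preorder on the events of horizon $n$ *adequate* for $B$ if it satisfies the conditions on a prior, and satisfies (1) whenever $|\sigma|\le n$.

**Lemma A.1:** *An agent has a (ranked) prior iff it has an adequate (ranked) preorder for every $n$. For a finite-state agent this condition is $\Pi^0_1$. If it holds, every oracle of PA degree computes such a prior.*

**Proof:** The adequate preorders form a tree under restriction. Each level is finite, and can be computed if $B$ is computable. Up to renaming of plausibility values, the infinite paths are the priors for $B$. Apply König's lemma and the stated property of PA degrees. The ranked case is the same. ∎

**Proof of Theorem 3.1:** Suppose that $B$ has a prior, and that the hypothesis of COV$_k$ holds. Let $U=[\sigma]\cup\bigcup_i[\sigma_i]$, and let $N$ be the set of rejected runs. By Lemma 2.1, $N$ is negligible in $U$. Since $U-N\subseteq[\sigma]\subseteq U$, the event $N\cap[\sigma]$ is negligible in $[\sigma]$. Now apply (1), taking $F$ to be the set of states at time $|\sigma|$ of runs in $[\sigma]-N$.

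For the converse, fix $n$. We consider only sequences of length at most $n$, and view events as subsets of $W^n$. A listing of $W^n$ is *sound* if, for every $\tau$, the first trace in $[\tau]$ is not in $\mathrm{Err}(\tau)$. Given a set $S$ of traces already listed, a trace $t\notin S$ is *safe* if $t\notin\mathrm{Err}(\tau)$ for all $\tau$ with $[\tau]\cap S=\emptyset$. Listing safe traces one at a time produces a sound listing.

Suppose that $[\sigma]\cap S=\emptyset$ and $w\in B(\sigma)$. We claim that there is either a safe trace outside $[\sigma]$, or a safe trace in $[\sigma]$ with state $w$ at time $|\sigma|$. Let $\sigma_1,\dots,\sigma_k$ be all the $\tau$ with $[\tau]\cap S=\emptyset$. Sequences of singletons show that their union is $W^n-S$. The traces in this union that are not rejected are the safe ones. So the claim is COV$_k$.

Taking $\sigma$ to be a sequence of $n$ singletons shows that a safe trace exists whenever $S\neq W^n$. Now, given $\sigma$ and $w\in B(\sigma)$, list safe traces outside $[\sigma]$ for as long as possible. Then list the trace supplied by the claim, and complete the listing. We obtain a sound listing whose first trace in $[\sigma]$ has state $w$ at time $|\sigma|$.

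Thus the family of all sound listings defines an adequate preorder, by the construction at the end of Section 2. Lemma A.1 finishes the proof. ∎

### A.2 Proofs for Section 4

**Proof of Theorem 4.1:** Let $B_0$ be the agent with $B_0(\sigma\cdot E)=E$. She has the ranked prior in which all runs are tied. Note that $B_0[1,\circ]$ maps $\langle K,E\rangle$ to $K\circ E$.

*(a), only if.* Fix a prior for $B_0[1,\circ]$. The event $\mathrm{Err}(\langle K,E\cap E'\rangle)$ is negligible in $[\langle K,E\rangle]$, which gives U5. If $K\circ E\subseteq E'$, then Lemma 2.1(c) gives $K\circ(E\cap E')\subseteq K\circ E$, and U5 gives equality. By symmetry, U6 follows. By OR, $K\circ E\subseteq\bigcup_{w\in K}\{w\}\circ E$.

For U8 it remains to show that $\{w\}\circ E\subseteq K\circ E$ when $w\in K$ and $|K|\ge2$. Fix states $u\ne u'$. For each $v\in K-\{w\}$, take a listing of $W^2$ that starts with $(u',w),(u,v)$, and another that starts with $(u,w),(u',v)$. Extend these listings lexicographically to runs. The resulting family is a prior for an agent $B$ with

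$$B(\langle\{u\},K\rangle)=B(\langle\{u'\},K\rangle)=K,\qquad B(\langle\{u,u'\},K\rangle)=\{w\}.$$

Now OR for $B[2,\circ]$ gives $\{w\}\circ E\subseteq K\circ E$.

*(a), if.* We use a theorem of Aizerman and Malishevski (1981). Let $f$ choose a nonempty subset of each nonempty subset of a finite set. Suppose that, for $E'\subseteq E$, we have $f(E)\cap E'\subseteq f(E')$, and that $f(E)\subseteq E'$ implies $f(E')=f(E)$. Then there is a family of linear orders such that $f(E)$ is always the set of their first elements in $E$. By U5 and U6, each function $E\mapsto\{u\}\circ E$ has such a family $\mathcal L_u$.

Let $B$ have a prior. Choose a sound listing of $W^m$, as in Appendix A.1. For each $j\ge m$ and each $u$, choose an order in $\mathcal L_u$. Compare runs first by the listing. If they first differ at a time $j+1>m$, compare them by the order chosen for $j$ and their common state at time $j$.

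The best run in $[\sigma]$ is found greedily. As the choices vary, its state at a time $j\le m$ with $j=|\sigma|$ ranges over $B(\sigma)$. Each later observation $E$ replaces the set $K$ of possible states by $\bigcup_{u\in K}\{u\}\circ E=K\circ E$. So this family of orders is a prior for $B[m,\circ]$.

*(b), only if.* Take a ranked prior for $B_0[1,\circ]$. Number the plausibilities of the events $[\langle\{u\},\{v\}\rangle]$ from the top, starting with 0, and let $d(u,v)$ be this number. By (1), $d$ represents $\circ$. Since $B_0(\langle W\rangle)=W$, all the events $[\langle\{u\}\rangle]$ are maximally plausible. So $\min_v d(u,v)=0$ for all $u$.

*(b), if.* Given a ranked prior for $B$, compare runs by the plausibility of their prefixes of length $m$. Break ties lexicographically by the sequence $d(r(m),r(m+1)),\,d(r(m+1),r(m+2)),\dots$. Every prefix has a continuation in which all further distances are 0. So the best runs in $[\sigma]$ are found by successive minimization up to time $|\sigma|$. Each step after time $m$ applies $\circ$. ∎

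### A.3 Proofs for Section 5

The following lemma lets us read comparisons of plausibility from beliefs.

**Lemma A.2:** *Let $\sigma,\sigma',\tau$ have the same length. Suppose that $[\tau]$ is the disjoint union of $[\sigma]$ and $[\sigma']$, and that $B(\sigma)\cap B(\sigma')=\emptyset$. Then, in every prior for $B$, we have $\mathrm{Pl}([\sigma])>\mathrm{Pl}([\sigma'])$ iff $B(\tau)\subseteq B(\sigma)$.*

**Proof:** If $B(\tau)\subseteq B(\sigma)$, then $[\sigma']\subseteq\mathrm{Err}(\tau)\cup\mathrm{Err}(\sigma')$, so $[\sigma']$ is negligible in $[\tau]$. Conversely, if $[\sigma']$ is negligible in $[\tau]$, then so is $[\sigma']\cup\mathrm{Err}(\sigma)$. Hence $B(\tau)\subseteq B(\sigma)$. ∎

A *marker machine* has finitely many control states and $s\ge2$ markers. A *configuration* is a pair $(q,y)$, where $q$ is a control state and $0<y_1<\dots<y_s$ are integers. Its $i$th *counter* is $y_i-y_{i-1}-1$, where $y_0=0$.

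An instruction applies in a given control state when a given set of counters is the set of zero counters. It moves one marker one place and enters a new control state, provided that the result is a configuration. We call this a *step*. The machine may be nondeterministic.

Each step has a *sign* in $\{<,=,>\}$, which depends only on the old and new control states. A *valuation* is a map $h$ from configurations to a linearly ordered set such that, for every step $x\to x'$, the values $h(x)$ and $h(x')$ compare as the sign says.

**Proposition A.3:** *Let $|W|\ge3$. From a marker machine one can compute a finite-state AGM agent $B$, and a sequence $\sigma_x$ for each configuration $x$ (not depending on the signs), such that the following hold.*

*(a) Let $x\to x'$ be a step. If its sign is $<$, then $\mathrm{Pl}([\sigma_x])>\mathrm{Pl}([\sigma_{x'}])$ in every prior for $B$. If its sign is $>$, the reverse inequality holds. If its sign is $=$, the two are equal in every ranked prior for $B$.*

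*(b) For every valuation $h$, there is a ranked prior for $B$ in which $\mathrm{Pl}([\sigma_x])>\mathrm{Pl}([\sigma_{x'}])$ iff $h(x)<h(x')$. It is ordinal if $h$ takes values in a well-order.*

**Proof:** We proceed in six steps.

*Step 1: a thin set of lattice points.* The *type* of a configuration $(q,y)$ is $\theta=(q,\,y\bmod 3)$. The type of a step is the pair $e=(\theta,\theta')$ of types of its endpoints. The $2s$ possible displacements are nonzero and distinct modulo 3. So $\theta\ne\theta'$, and $e$ determines the displacement.

Let $H$ be the finite set of all configuration types and all ordered pairs of them. Number its elements $1,\dots,|H|$, and let $D=|H|+s$. We identify a pair $(X,y)$, where $X\subseteq H$, with the increasing vector $p\in\mathbb N^D$ given by

$$p_j=\begin{cases}2j+1&\text{if } j\in X\\ 2j&\text{otherwise}\end{cases}\quad(j\le|H|),\qquad p_{|H|+i}=2|H|+1+y_i .$$

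Two vectors are *adjacent* if they differ in just one coordinate, and there by 1.

Represent a configuration $(q,y)$ of type $\theta$ by the point $(\{\theta\},y)$. Represent a step $(q,y)\to(q',y')$ of type $e=(\theta,\theta')$ by the path

$$(\{\theta\},y),\ (\{\theta,e\},y),\ (\{e\},y),\ (\{e\},y'),\ (\{e,\theta'\},y'),\ (\{\theta'\},y').$$

Each of its five edges, read in this direction, gets the sign of the step. Read backwards, an edge has the opposite sign. Let $G$ be the set of all these points. Note that an interior point of a path determines its step.

There are no other adjacencies in $G$. If two adjacent points have the same $y$, then one has a two-element set $X$ and the other has a singleton subset of it. They are then neighbors on a path. If they have the same $X$, then $X=\{e\}$, since any other $X$ fixes $y\bmod 3$. Their residues are then those of $\theta$ and $\theta'$, and they form the middle edge of a path.

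It follows that $G$ has no cycle of length less than 10. Nor does $G$ contain three consecutive points on a coordinate line. Indeed, each of the first $|H|$ coordinates takes two values, and a fixed $X$ allows at most two residues of $y$.

For distinct $p$ and $p'$, consider the *rectangle* of integer vectors lying coordinatewise between them. If $p$ and $p'$ are not adjacent, it contains three consecutive points on a line or a cycle of length 4. Hence:

$$\text{if the rectangle of } p\neq p' \text{ lies in } G,\text{ then } p \text{ and } p' \text{ are adjacent.}\tag{2}$$

*Step 2: coding points by runs.* Fix distinct states $a,b,c$. Let $g_0,\dots,g_{D-1}$ alternate between $a$ and $c$, with $g_{D-1}=c$. For $p\in G$ and $v\in\{a,b\}$, let $r_{p,v}$ be the run that has state $g_j$ at times $p_j\le k<p_{j+1}$ (where $p_0=1$), and has state $v$ from time $p_D$ on. It changes state exactly at times $p_1,\dots,p_D$.

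These runs, and their prefixes of length at least $p_D$, are *coded*, with *point* $p$. Let $\ell(p)=a$ if $\sum_{j\ge1} p_j$ is even, and $\ell(p)=b$ otherwise. Adjacent points thus have different labels. A coded run or trace is *proper* if $v=\ell(p)$.

Let $\mathrm{Opt}(\sigma)$ consist of the traces of length $|\sigma|$ that fit $\sigma$ and have the fewest changes.

*Claim. If all traces in $\mathrm{Opt}(\sigma)$ are coded, then they have either one point or two adjacent points.*

Let $t,t'\in\mathrm{Opt}(\sigma)$ have points $p,p'$. Suppose that $p_j\le p'_{j-1}$ for some $j\ge2$. Follow $t'$ before time $p_j$, and $t$ from then on. The resulting trace fits $\sigma$ and has at most $(j-2)+1+(D-j)<D$ changes, which is impossible. By symmetry,

$$\max(p_{j-1},p'_{j-1})<\min(p_j,p'_j)\quad\text{for all } j .$$

Let $p''$ be in the rectangle of $p$ and $p'$. It is increasing. Let $t''$ pass through $g_0,\dots,g_{D-1}$ with change times $p''$, and end in the last state of whichever of $t,t'$ has the earlier last change.

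For $j<D$, the intervals $[p_j,p_{j+1})$ and $[p'_j,p'_{j+1})$ intersect, so their union contains $[p''_j,p''_{j+1})$. Thus $t''$ agrees at each time with $t$ or with $t'$. It fits $\sigma$ and has $D$ changes, so it is in $\mathrm{Opt}(\sigma)$. It is therefore coded, and $p''\in G$. By (2), distinct points of $\mathrm{Opt}(\sigma)$ are adjacent. By parity there are at most two. This proves the claim.

*Step 3: the agent.* Let $h$ be any map from $G$ to a linearly ordered set. Order runs by their number of changes, preferring fewer. Runs with infinitely many changes come last and are tied. Among runs with the same finite number of changes:

1. uncoded runs come first, and are tied;
2. proper runs come next, ordered by $h(p)$, with smaller values preferred;
3. the other coded runs come last, and are tied.

The unique best continuation of a trace repeats its last state forever. So this order defines a ranked prior $\mathrm{Pl}_h$ for an AGM agent $B_h$. The set $B_h(\sigma)$ consists of the last states of the best traces in $\mathrm{Opt}(\sigma)$.

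If $\mathrm{Opt}(\sigma)$ contains an uncoded trace or has only one point, then $B_h(\sigma)$ does not depend on $h$. Otherwise, by the claim, it depends only on how $h$ compares the two ends of a single edge of $G$. Define $B(\sigma)$ to be the value obtained when this comparison agrees with the sign of the edge. Note that $B$ is defined even if no $h$ agrees with all the signs at once.

To see that $B$ is an AGM agent, fix $\sigma$. Each $\mathrm{Opt}(\sigma\cdot E)$ is a union of sets $\mathrm{Opt}(\sigma\cdot\{w\})$. If all its traces are coded, only $w=a$ and $w=b$ can occur, which leaves three possible sets. Hence $B(\sigma)$ and all the values $B(\sigma\cdot E)$ together consult at most four edges. These form a forest, so some $h$ agrees with their signs. Then $B$ coincides with the AGM agent $B_h$ on $\sigma$ and on every $\sigma\cdot E$, as required.

*Step 4: $B$ is finite-state.* Whether $(X,y)\in G$ depends only on $X$, on $y\bmod 3$, and on which counters of $y$ are 0, 1, or larger. So we can construct a deterministic finite automaton $\mathcal D$ on traces whose state determines the last state of the trace and whether it is coded. For a coded trace, it also determines $X$, $y\bmod3$, and whether the trace is proper. For two adjacent points, these data determine the sign of the edge.

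The *excess* of a trace fitting $\sigma$ is its number of changes minus that of the traces in $\mathrm{Opt}(\sigma)$. Call the trace *economical* if no fitting trace with the same last state has fewer changes. An economical trace has excess 0 or 1, since we can follow an optimal trace and change at the last moment.

Let $S(\sigma)$ be the set of pairs (state of $\mathcal D$, excess) of the economical traces for $\sigma$, and let $S(\langle\rangle)=\emptyset$. A prefix of an economical trace is economical for the corresponding prefix of $\sigma$. So $S(\sigma\cdot E)$ can be computed from $S(\sigma)$ and $E$. The pairs of excess 0 describe $\mathrm{Opt}(\sigma)$ and determine $B(\sigma)$. Thus the sets $S(\sigma)$ are the states of an automaton for $B$.

*Step 5: proof of (a).* For $p\in G$, let $\sigma_p$ consist of the singletons $\{r_{p,a}(k)\}$ for $k<p_D$, followed by $\{a,b\}$. For $m\ge p_D$, let $\sigma_p^m$ extend $\sigma_p$ to length $m$ by repeating $\{a,b\}$. The optimal traces for $\sigma_p^m$, and for $\sigma_p$ followed by any number of copies of $W$, are the two coded traces with point $p$. So $B$ has value $\{\ell(p)\}$ on all these sequences.

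Let $p,p'\in G$ be adjacent, and let $m\ge p_D,p'_D$. The sequences $\sigma_p^m$ and $\sigma_{p'}^m$ differ in exactly one position, where they are disjoint. Let $\tau$ be their positionwise union. Then $\mathrm{Opt}(\tau)$ consists of the four coded traces with point $p$ or $p'$. Hence $B(\tau)$ is $\{\ell(p)\}$, $\{a,b\}$, or $\{\ell(p')\}$ according as the sign from $p$ to $p'$ is $<$, $=$, or $>$. By Lemma A.2, in every prior for $B$,

$$\mathrm{Pl}([\sigma_p^m])>\mathrm{Pl}([\sigma_{p'}^m])\quad\text{iff}\quad\text{the sign from } p \text{ to } p' \text{ is } <.\tag{3}$$

We now remove the dependence on $m$. The event $[\sigma_p]-[\sigma_p^m]$ is covered by finitely many events $\mathrm{Err}(\sigma_p\cdot W\cdots W)$, so it is negligible in $[\sigma_p]$. The same holds for $p'$.

Suppose that the sign is $<$. Then both $[\sigma_{p'}^m]$ and $[\sigma_{p'}]-[\sigma_{p'}^m]$ are negligible in the disjoint union $[\sigma_p]\cup[\sigma_{p'}]$. Therefore $\mathrm{Pl}([\sigma_p])>\mathrm{Pl}([\sigma_{p'}])$. The sign $>$ is symmetric. In a ranked prior, $\mathrm{Pl}([\sigma_p])=\mathrm{Pl}([\sigma_p^m])$, so (3) gives equality when the sign is $=$.

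Let $\sigma_x=\sigma_p$, where $p$ represents $x$. Part (a) follows by transitivity along the five edges of a step.

*Step 6: proof of (b).* Given a valuation $h$, we define a map $h'$ on $G$ whose values are pairs, ordered lexicographically. The point representing $x$ gets $(h(x),0)$. So do the interior points of a step from $x$ with sign $=$. On a step with a strict sign, let $x$ be the endpoint with the smaller value, and give the interior point at distance $i$ from $x$ the value $(h(x),i)$.

This map agrees with every sign, so $B=B_{h'}$. The best run in $[\sigma_p]$ is $r_{p,\ell(p)}$. Hence $\mathrm{Pl}_{h'}$ compares the events $[\sigma_x]$ as required. If $h$ takes values in a well-order, then the ranks of runs in Step 3 are well ordered. ∎

**Proof of Theorem 5.1:** A marker machine can carry out the instructions of a counter machine. To increment counter $i$, move markers $s,s-1,\dots,i$ to the right in turn. To decrement it, move markers $i,\dots,s$ to the left in turn. To test without changing the counters, move marker $s$ right and back.

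Say that $n$ *certifies* $(i,j)$ if $n$ codes a triple $(i,j,N)$ such that $(i,j)$ is enumerated into $R$ within $N$ steps. This is primitive recursive. Primitive recursive functions are computed by loop programs (Meyer & Ritchie, 1967), and hence by counter programs in which each loop counts down a counter that its body does not increase. Such a program stops from *every* configuration.

We can therefore construct two deterministic marker programs, Left and Right, that stop from every configuration. They use the same markers, and share only a final control state, *halt*. Let $x_i$ be the configuration in state *halt* with counters $(i,0,\dots,0)$.

Both programs begin by clearing all counters but the first. Suppose that they are started with $n$ in the first counter. If $n$ certifies $(i,j)$, then Left stops in $x_i$ and Right stops in $x_j$. If $n$ certifies nothing, both stop in control states other than *halt*.

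Add a *bridge* instruction, which leads from the initial state of Left to that of Right and moves marker $s$ to the right. It leaves the first counter unchanged. Assign signs as follows.

| | Steps of Left | Bridge | Steps of Right |
|---|---|---|---|
| For $B_R$ | $>$ | $<$ | $<$ |
| For $B'_R$ | $=$ | $<$ | $=$ |

Let $B_R$ and $B'_R$ be the agents given by Proposition A.3, and let $\sigma_i=\sigma_{x_i}$.

Suppose that $(i,j)\in R$, and let $n$ certify it. Starting at $x_i$, follow the computation of Left on $n$ backwards, cross the bridge, and follow Right to $x_j$. For $B_R$, plausibility decreases at every step. In a ranked prior for $B'_R$, it decreases at the bridge and is otherwise constant. This proves (a).

For (b) and (c), add elements $-\infty$ and $+\infty$ to $(\mathbb N,\prec)$. For a configuration $x$, run its own program from $x$, ignoring the bridge, and let $\nu(x)$ be the number of steps taken. If the program stops in *halt*, let $\lambda(x)$ be the final value of the first counter. Otherwise, let $\lambda(x)=-\infty$ for Left and $\lambda(x)=+\infty$ for Right.

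The map $\lambda$ is constant along the steps of each program. It increases strictly across the bridge, because $\prec$ contains $R$. So $\lambda$ is a valuation for the second row of signs, and its values are well ordered if $\prec$ is a well-order.

For the first row, use $(\lambda(x),\nu(x))$ on Left and $(\lambda(x),-\nu(x))$ on Right, ordered lexicographically. The two agree in state *halt*, where $\nu(x)=0$. Since $\lambda(x_i)=i$, Proposition A.3(b) gives the required priors. ∎

### A.4 Proofs for Section 6

In both proofs we start with an agent $B=B_R$ over $W$ and add a set $Z$ of new states. If every observation in $\sigma$ meets $W$, we write $\sigma|W$ for the sequence of intersections with $W$.

**Proof of Theorem 6.1:** Let $B$ be the agent of Corollary 5.2 for a machine $M$, and let $Z=\{\alpha,\beta,\gamma\}$. We define an agent $B^\dagger$ by giving her preorders. The initial order lists $W$ in some fixed linear order, followed by $\alpha,\beta,\gamma$. To *raise* a set is to move it to the front, keeping the order inside it and outside it. On observing $E$ after $\sigma$, the agent proceeds as follows.

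1. If $E$ and all earlier observations meet $W$, she raises $E\cap W$.
2. If $E$ is the first observation disjoint from $W$, she raises the best state of $E$. If moreover $E=\{\alpha,\gamma\}$ and $\sigma$ is nonempty, she reorders the last two states, which are $\beta$ and $\gamma$. She puts $\beta$ first if $B(\sigma|W)=\{a\}$, puts $\gamma$ first if $a\notin B(\sigma|W)$, and ties them otherwise.
3. At all later times, she raises $E$.

Each rule makes the best states of $E$ the best states overall. Each keeps the order within $E$ and within its complement, and changes other comparisons only in favor of $E$. So $B^\dagger$ is a finite-state DP agent.

Suppose that $M$ halts. Then $G$ contains a closed walk whose edges all have sign $<$. Choose $m\ge p_D$ for all its points $p$. For a nonempty sequence $\sigma$ over $W$, let $\sigma^\dagger=\sigma\cdot\{\alpha,\gamma\}\cdot\{\beta,\gamma\}$. Then $B^\dagger(\sigma^\dagger)$ is $\{\beta\}$ if $B(\sigma)=\{a\}$, and is $\{\gamma\}$ if $B(\sigma)=\{b\}$.

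Apply Lemma A.2 to $(\sigma_p^m)^\dagger$, $(\sigma_{p'}^m)^\dagger$, and $\tau^\dagger$, as in the proof of (3). In any prior for $B^\dagger$, the plausibility of $[(\sigma_p^m)^\dagger]$ would decrease strictly around the walk. So there is no prior.

Now suppose that $M$ does not halt, and let $\mathrm{Pl}$ be a ranked prior for $B$. Fix $n$. We define a total preorder on the traces $t\cdot v$, where $t\in(W\cup Z)^n$ and $v$ is a state. The *score* of $v$ in a word is the sum of $2^i$ over the positions $i$ at which $v$ occurs. Higher scores are preferred.

Traces with $t\in W^n$ come first. They are ordered by the score of $v$ in $t$, and then by the initial order on $v$.

For the others, write $t=u\cdot z\cdot u'$, where $u$ is a word over $W$ and $z\in Z$. Prefer longer $u$. Next compare the score of $v$ in $u'$. Then compare the position of $(z,v)$ in the list

$$(\alpha,\alpha),\ (\alpha,W),\ (\beta,\beta),\ (\beta,W),\ (\beta,\alpha),\ \{(\alpha,\beta),(\gamma,\gamma)\},\ (\alpha,\gamma),\ (\beta,\gamma),\ (\gamma,W),\ (\gamma,\alpha),\ (\gamma,\beta).$$

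Here $(z,W)$ stands for all $(z,v)$ with $v\in W$. Within such an entry, compare the score of $v$ in $u$, and then use the initial order.

Within the entry in braces, call a trace *active* if $(z,v)=(\alpha,\beta)$ and $u$ ends in $a$, or if $(z,v)=(\gamma,\gamma)$ and $u$ ends in another state. Active traces are ordered by the plausibility under $\mathrm{Pl}$ of the runs beginning with $u$. Inactive traces follow them and are tied. If $u$ is empty, $(\alpha,\beta)$ comes first.

For $\sigma$ of length $n$, order the states $v$ by the best trace $t\cdot v$ with $t$ fitting $\sigma$. We claim that this order is $\le_\sigma$. If all observations meet $W$, maximizing the score reproduces the successive applications of rule 1.

Otherwise, let $E_k$ be the first observation disjoint from $W$. The best traces have $|u|=k-1$, and $u$, $z$, and $u'$ can be chosen independently. Minimizing the position in the list over $z\in E_k$ gives the following orders, where $W$ is ordered as it was just before time $k$.

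| $E_k$ | Resulting order |
|---|---|
| $\{\alpha\}$, $\{\alpha,\beta\}$, $\{\alpha,\beta,\gamma\}$ | $\alpha,\ W,\ \beta,\ \gamma$ |
| $\{\beta\}$, $\{\beta,\gamma\}$ | $\beta,\ W,\ \alpha,\ \gamma$ |
| $\{\gamma\}$ | $\gamma,\ W,\ \alpha,\ \beta$ |
| $\{\alpha,\gamma\}$ | $\alpha,\ W$, then $\beta$ and $\gamma$ |

In the last row, for $k>1$, $\beta$ is compared with $\gamma$ as the best $u$ ending in $a$ is compared with the best $u$ ending elsewhere. This is rule 2. Maximizing the score in $u'$ then reproduces rule 3. This proves the claim, so our preorder gives the correct beliefs for sequences of length $n+1$.

For a shorter sequence, of length $j$, pad it with trivial observations. This does not change the value of $B^\dagger$. A best trace for the padded sequence is also best among the traces that share its first $j$ states. Those are the traces fitting a padded sequence of singletons, so its last state equals its $j$th state. Hence the beliefs at time $j$ are correct as well.

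We thus have an adequate ranked preorder for every horizon, and Lemma A.1 gives a ranked prior. The analogues of both corollaries follow as before. ∎

**Proof of Theorem 6.2:** We use the new states to display the memory $S(\sigma)$ of Step 4 in the agent's preorder. Let $Z$ contain states $o_0,\dots,o_3$, and a state $z_q$ for each state $q$ of $\mathcal D$ that is reached by a nonempty trace. Write $\mathrm{last}(q)$ for the last state of such a trace. For a trace $u$ over $W$ with $\mathrm{ch}(u)$ changes, put $\mathrm{cost}(u,o_i)=\mathrm{ch}(u)+i$ and

$$\mathrm{cost}(u,z_q)=\mathrm{ch}(u)+\begin{cases}0&\text{if } u \text{ is nonempty and leads } \mathcal D \text{ to } q,\\ 1&\text{if } u \text{ ends in } \mathrm{last}(q) \text{ but does not lead to } q,\\ 3&\text{otherwise.}\end{cases}$$

Define an agent $B^+$ as follows. While all observations meet $W$, her preorder ranks $W$ as $B$ does after $\sigma|W$. It then ranks the states $z\in Z$ by the least value of $\mathrm{cost}(u,z)$ over traces $u$ fitting $\sigma|W$. Once an observation is disjoint from $W$, and at all later times, her new preorder has $\min(E,\le_\sigma)$ as its first level and ties all other states. This is an AGM agent.

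In the first phase, subtract the least number of changes from all costs. Then $o_i$ has value $i$. The state $z_q$ has value 3 if no fitting trace ends in $\mathrm{last}(q)$. Otherwise its value is the excess of the economical traces ending in $\mathrm{last}(q)$, plus 1 if $q$ does not occur in $S(\sigma|W)$. Thus $\le_\sigma$ and $S(\sigma|W)$ determine each other.

Preorders of the first phase have at least five levels, and those of the second have at most two. So $\le_{\sigma\cdot E}$ is a function of $\le_\sigma$ and $E$, and its table can be computed. On preorders that are never reached, use the rule of the second phase.

The agent $B^+$ agrees with $B$ on sequences of subsets of $W$, and trivial observations do not change her beliefs. So Step 5 applies to $B^+$, with $W\cup Z$ as the trivial observation. This gives part (a) of Theorem 5.1.

For part (b), put the runs that stay in $W$ first, ordered as in Step 6. Write any other run as $u\cdot z\cdots$, where $z$ is its first state in $Z$. Prefer longer $u$, and then smaller $\mathrm{cost}(u,z)$. Break the remaining ties lexicographically by whether each later step is a change, preferring no change.

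While all observations meet $W$, the best runs stay in $W$ and give $B(\sigma|W)$. At the first observation disjoint from $W$, they give its states of least cost. After that, they replace the belief set $K$ by $K\cap E$ if this is nonempty, and by $E$ otherwise. This is exactly $B^+$, and the events $[\sigma_i]$ are compared as before.

The remaining claims follow by choosing $R$ as in Corollaries 5.2 and 5.4. ∎

## References

Adams, E. W. (1975). *The Logic of Conditionals*. Reidel.

Aizerman, M. A., & Malishevski, A. V. (1981). General theory of best variants choice: Some aspects. *IEEE Transactions on Automatic Control*, 26.

Alchourrón, C. E., Gärdenfors, P., & Makinson, D. (1985). On the logic of theory change: Partial meet contraction and revision functions. *Journal of Symbolic Logic*, 50.

Ben-Naim, J. (2006). Lack of finite characterizations for the distance-based revision. arXiv:cs/0606082.

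Berger, S., Lehmann, D., & Schlechta, K. (1999). Preferred history semantics for iterated updates. *Journal of Logic and Computation*, 9. arXiv:cs/0202026.

Boutilier, C. (1996). Iterated revision and minimal change of conditional beliefs. *Journal of Philosophical Logic*, 25.

Darwiche, A., & Pearl, J. (1997). On the logic of iterated belief revision. *Artificial Intelligence*, 89.

Friedman, N., & Halpern, J. Y. (1996). A qualitative Markov assumption and its implications for belief change. In *Proc. UAI '96*. arXiv:1302.3578.

Friedman, N., & Halpern, J. Y. (1997). Modeling belief in dynamic systems. Part I: Foundations. *Artificial Intelligence*, 95.

Friedman, N., & Halpern, J. Y. (1999). Modeling belief in dynamic systems. Part II: Revision and update. *Journal of Artificial Intelligence Research*, 10.

Goldszmidt, M., & Pearl, J. (1996). Qualitative probabilities for default reasoning, belief revision, and causal modeling. *Artificial Intelligence*, 84.

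Hanf, W. (1974). Nonrecursive tilings of the plane. I. *Journal of Symbolic Logic*, 39.

Katsuno, H., & Mendelzon, A. O. (1991). On the difference between updating a knowledge base and revising it. In *Proc. KR '91*.

Khoussainov, B., & Nerode, A. (1995). Automatic presentations of structures. In *Logic and Computational Complexity*, LNCS 960.

Lehmann, D., Magidor, M., & Schlechta, K. (2001). Distance semantics for belief revision. *Journal of Symbolic Logic*, 66.

Meyer, A. R., & Ritchie, D. M. (1967). The complexity of loop programs. In *Proc. 22nd ACM National Conference*.

Myers, D. (1974). Nonrecursive tilings of the plane. II. *Journal of Symbolic Logic*, 39.

Rabin, M. O. (1969). Decidability of second-order theories and automata on infinite trees. *Transactions of the AMS*, 141.

Rogers, H. (1967). *Theory of Recursive Functions and Effective Computability*. McGraw-Hill.

Sauerwald, K., & Beierle, C. (2022). Iterated belief change, computationally. arXiv:2202.08856.

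Schlechta, K. (2004). *Coherent Systems*. Elsevier.

Soare, R. I. (2016). *Turing Computability: Theory and Applications*. Springer.

Spohn, W. (1988). Ordinal conditional functions: A dynamic theory of epistemic states. In *Causation in Decision, Belief Change, and Statistics*, Vol. 2. Kluwer.

Turán, G., & Yaggie, J. (2014). Non-characterizability of belief revision: An application of finite model theory. arXiv:1403.6512.
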